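# Fast Rates for Noisy Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loustau (2012) studied $k$-means clustering from a corrupted sample $Z_i=X_i+\epsilon_i$. Under Pollard's regularity conditions, he obtained an expected excess risk of order $n^{-\gamma/(\gamma+2\bar\beta)}$, where $\gamma$ is the smoothness of the density of $X$ and $\bar\beta$ measures the ill-posedness. We derive this rate from a moment bound for the gradient of the empirical risk at one fixed codebook, combined with Morrey's inequality. The proof uses no chaining, no peeling and no concentration inequality for suprema, and it treats unique and multiple optimal codebooks alike. We also give a short proof of the general excess risk bound of the same paper.

## 1. Introduction

Clustering summarizes a distribution by a few representative points. Let $X$ have law $P$ and Lebesgue density $f$ on $\mathbb R^d$. The $k$-means criterion scores a codebook $\mathbf c=(c_1,\dots,c_k)$ by $\mathbb E\min_j|X-c_j|^2$. This is one instance of a risk $R(g)=\mathbb E\,l(g,X)$, where $g$ ranges over a class $\mathcal G$ of decision rules. With direct observations, and under the conditions of Pollard (1982), empirical $k$-means has expected excess risk $O(\log n/n)$ by Antos et al. (2005), and in fact $O(1/n)$ by Levrard (2013).

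With errors in variables, one only sees
$$Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ have law $P$, the $\epsilon_i$ have a known density $\eta$, and all these variables are independent. Loustau (2012) minimizes
$$R_n(g)=\int_K l(g,x)\hat f(x)\,dx,\tag{1}$$
where $\hat f$ is a deconvolution estimator of $f$ and $K$ is a compact integration window. He states a general bound under a complexity assumption, and then the fast rate for $k$-means. His proofs iterate Talagrand's inequality. For $k$-means they also use Pollard's expansion of the loss, chaining for the remainder, and a second localization scheme when the optimum is not unique.

Later work improved the bandwidth and the rate. Loustau (2013) and Chichignoud and Loustau (2014) still use localization. The simplest earlier route that we know, and the closest to ours, is that of Chichignoud and Loustau (2015). They replace localization by a bound on $\sup_{\mathbf c}|\nabla(R_n-R)(\mathbf c)|$. This is the supremum of an empirical process indexed by Voronoi cells, and they control it with a Talagrand inequality. They then pass from the gradient to the excess risk by an inequality valid near an optimum.

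We keep their idea of working with the gradient, but never take its supremum. Morrey's inequality bounds an increment of $R_n-R$ by an *integral* of $|\nabla(R_n-R)|^p$, and expectation commutes with integration. The only probabilistic task left is to bound a moment of an average of i.i.d. real variables.

Several other ingredients are borrowed. Sobolev inequalities are a familiar way to bound likelihood random fields in the tradition of Ibragimov and Has'minskii (1981); see Yoshida (2011). The gradient formula is Pollard's, and the quadratic growth of the risk is due to Antos et al. (2005). The Fourier bound on the variance follows Loustau and Marteau (2015). For the general bound we combine ordinary peeling with the argument that derives a weak second moment from the central limit theorem in Banach spaces (Ledoux and Talagrand, 1991, Section 10.1). We prove what we use of these ideas. Four classical inequalities are quoted, and they are stated in Section 5.

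Section 2 defines the estimator and states the general bound. Section 3 treats clustering, Section 4 concludes, and Section 5 contains the proofs.

## 2. General upper bound

Write $\mathcal F[u](t)=\int e^{i\langle t,x\rangle}u(x)\,dx$, and let $\|\cdot\|_p$ be the Lebesgue $L^p$ norm. Estimators and suprema are assumed measurable. The next two assumptions hold throughout.

**Noise assumption (NA).** The density $\eta$ is a product of densities $\eta_i$. Each $\mathcal F[\eta_i]$ has no zero, and $|\mathcal F[\eta_i](t)|\asymp|t|^{-\beta_i}$ as $|t|\to\infty$. We put $\bar\beta=\sum_i\beta_i$.

**Smoothness assumption.** The density $f$ belongs to the Hölder class $\Sigma(\gamma,L)$: its derivatives of order $\lfloor\gamma\rfloor$ are Hölder with exponent $\gamma-\lfloor\gamma\rfloor$ and constant $L$. The kernel $\mathcal K$ has a compactly supported Fourier transform and is of order $\lfloor\gamma\rfloor$, that is,
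$$\int(1+|u|^\gamma)|\mathcal K(u)|\,du<\infty,\qquad\int\mathcal K=1,\qquad\int u^\alpha\mathcal K(u)\,du=0\quad(1\le|\alpha|\le\lfloor\gamma\rfloor).$$

For a bandwidth $\lambda\in(0,1]^d$, set
$$v=\prod_i\lambda_i,\qquad\Lambda=\prod_i\lambda_i^{-\beta_i},\qquad\sigma=\frac{\Lambda}{\sqrt n},\qquad b=\sum_i\lambda_i^\gamma .$$
Constants $C$ never depend on $n$ or $\lambda$. With $\mathcal K_\lambda(x)=v^{-1}\mathcal K(x_1/\lambda_1,\dots,x_d/\lambda_d)$, define
$$D_\lambda=\mathcal F^{-1}\left[\frac{\mathcal F[\mathcal K_\lambda]}{\mathcal F[\eta]}\right],\qquad\hat f(x)=\frac1n\sum_{i=1}^nD_\lambda(x-Z_i),\qquad Th(z)=\int h(x)D_\lambda(x-z)\,dx .$$
Thus $\int h\hat f$ is the average of the i.i.d. variables $Th(Z_i)$. We need two standard facts.

**Lemma 1.** *(i) There is a centered box $Q$ of volume at most $C/v$ such that $|\mathcal F[D_\lambda]|\le C\Lambda\mathbf 1_Q$. (ii) We have $\|\mathbb E\hat f-f\|_\infty\le Cb$.*

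As in Loustau (2012), the general problem is restricted to $K$: the losses $l(g,\cdot)$ are integrable on $K$ and are set to zero outside it. Let $g^*$ minimize $R$ over $\mathcal G$, and let $\hat g$ minimize (1). Put $\Delta_g=l(g,\cdot)-l(g^*,\cdot)$ and $\mathcal G(\delta)=\{g:R(g)-R(g^*)\le\delta\}$. For a sample of size $N$, let
$$S_N(\delta)=\sup_{g\in\mathcal G(\delta)}\Big|\frac1N\sum_{i=1}^NT\Delta_g(Z_i)-\mathbb E\,T\Delta_g(Z_1)\Big| .$$

**Theorem 2.** *Suppose that $f\ge c_0>0$ on $K$, and that the Bernstein condition $P\Delta_g^2\le\kappa_0P\Delta_g$ holds on $\mathcal G$. Let $0<\rho<1$ and $\lambda_i\asymp n^{-1/(\gamma(1+\rho)+2\bar\beta)}$. Suppose that, for a constant $A$, all sample sizes $N$ and all $\delta>0$,*
$$\mathbb ES_N(\delta)\le A\frac{\Lambda}{\sqrt N}\,\delta^{(1-\rho)/2}.\tag{2}$$
*Then*
$$\mathbb ER(\hat g)-R(g^*)\le Cn^{-\gamma/(\gamma(1+\rho)+2\bar\beta)}.$$
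*If $\gamma(1+\rho)+2\bar\beta\ge d$, it is enough to assume (2) for $N=n$.*

The first assertion is the general theorem of Loustau (2012). His complexity assumption, in which the sample size and the bandwidth are free, concerns all pairs $g,g'\in\mathcal G(\delta)$. Taking $g'=g^*$ gives (2).

The second assertion is for a reader who takes that assumption to hold only at the sample size used to tune $\lambda$. It covers every case reached by the original calculation. Indeed, Talagrand's inequality produces there a term $\sqrt{B\phi/n}$, with envelope $B=\Lambda v^{-1/2}$ and $\phi=\sigma\delta^{(1-\rho)/2}$. At the target level $\delta\asymp b$ we have $\phi\asymp b$. The term is therefore $O(b)$ only if $B/n=O(b)$, that is, only if
$$\bar\beta+\gamma\rho\ge d/2.\tag{3}$$
Condition (3) is not stated in that paper. It implies $\gamma(1+\rho)+2\bar\beta\ge d$.

## 3. Application to noisy clustering

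Now take $l(\mathbf c,x)=\min_j|x-c_j|^2$ and $R(\mathbf c)=\mathbb E\,l(\mathbf c,X)$ for $\mathbf c\in\mathbb R^{kd}$, and let $R^*=\min R$. The assumptions on $P$ are the original ones.

**(A1) Boundedness.** $P$ is supported in the closed ball $\mathcal B(0,M)$.

**(A2) Pollard's condition.** The density $f$ is continuous, and $R$ has a positive definite Hessian at every optimal codebook.

Let $\hat{\mathbf c}$ minimize (1) over a compact set $\mathcal C\subset\mathbb R^{kd}$ that contains an optimal codebook, for instance $\mathcal B(0,M)^k$. Let $\mathcal M$ be the set of optimal codebooks in $\mathcal C$. Compactness is implicit in Loustau (2012) and explicit in Loustau (2013). It is needed to define the estimator, because $R_n$ is unbounded below on $\mathbb R^{kd}$ whenever $\int_K\hat f<0$.

The original statement leaves the window $K$ unspecified. We take it to contain the support of $P$, so that (1) estimates $R$, and allow either of the following.

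* **(a)** $K$ is a convex polytope, such as $[-M,M]^d$. This choice is always available.
* **(b)** $K$ is an arbitrary compact set, and $nv$ is bounded below by a positive constant.

The proof rests on one deterministic and one probabilistic lemma.

**Lemma 3.** *Under (A1)–(A2), the set $\mathcal M$ is finite, and there is $\kappa>0$ such that*
$$\kappa\operatorname{dist}(\mathbf c,\mathcal M)^2\le R(\mathbf c)-R^*\le\kappa^{-1}\operatorname{dist}(\mathbf c,\mathcal M)^2\qquad(\mathbf c\in\mathcal C).$$

**Lemma 4.** *Assume (A1), and (a) or (b). Let $2\le p<\infty$ and let $U\subset\mathbb R^{kd}$ be a ball. The function $W=R_n-R$ is Lipschitz on $U$. At every $\mathbf c\in U$ with distinct centers it is differentiable, and*
$$\mathbb E|\nabla W(\mathbf c)|^p\le C(\sigma+b)^p,$$
*with $C$ independent of $\mathbf c$.*

**Theorem 5.** *Assume (NA), (A1)–(A2) and $f\in\Sigma(\gamma,L)$, and let the window be as in (a) or (b). Then*
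$$\mathbb ER(\hat{\mathbf c})-R^*\le C(\sigma^2+b^2).\tag{4}$$
*In particular, the bandwidth $\lambda_i\asymp n^{-1/(\gamma+2\bar\beta)}$ gives*
$$\mathbb ER(\hat{\mathbf c})-R^*\le Cn^{-\gamma/(\gamma+2\bar\beta)}.\tag{5}$$

Inequality (5) is the clustering theorem of Loustau (2012), without his assumption $\mathbb E|\epsilon|^2<\infty$. With the cube as window it holds for all $d$, $k$, $\gamma$ and $\beta_i$. With any other window it holds when $\gamma+2\bar\beta\ge d$, which is what (b) means for this bandwidth. The original proof needs the stronger condition $\bar\beta\ge d/2$ for every window, by (3) with $\rho=0$.

The bandwidth $\lambda_i\asymp n^{-1/(2\gamma+2\bar\beta)}$ in (4) gives the sharper rate $n^{-\gamma/(\gamma+\bar\beta)}$, which is due to Chichignoud and Loustau. Their 2014 paper uses a ball and assumes all $\beta_i>1/2$, which falls under (b). Their 2015 paper uses a cube, which falls under (a).

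## 4. Conclusion

The fast rate for noisy $k$-means follows from the quadratic growth of the risk and a pointwise moment bound on the gradient of $R_n-R$. Neither a consistency step nor the general theorem is needed. The general theorem is itself elementary, because a first moment bound valid at all sample sizes already contains a sufficient tail bound.

We do not know whether (5) persists for every non-polytopal window when $\gamma+2\bar\beta<d$. Neither the present argument nor the original one reaches that case.

## 5. Proofs

We quote the following inequalities. The last one is used only for the second assertion of Theorem 2.

* **Hausdorff–Young.** If $2\le p<\infty$ and $1/p+1/q=1$, then $\|u\|_p\le C\|\mathcal F[u]\|_q$.
* **M. Riesz.** If $1<q<\infty$, $u\in L^2$ and $H$ is a half-space, then $\|\mathcal F[u\mathbf 1_H]\|_q\le C_q\|\mathcal F[u]\|_q$, with $C_q$ independent of $H$. After a rotation and a translation, this is the $L^q$ boundedness of the Hilbert transform in one coordinate (Grafakos, 2014, Section 5.1).
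* **Rosenthal (1970).** If $p\ge2$ and $\bar Y$ is the average of $n$ independent copies of a real variable $Y$, then
$$(\mathbb E|\bar Y-\mathbb EY|^p)^{1/p}\le C_p\big(n^{-1/2}(\mathbb EY^2)^{1/2}+n^{1/p-1}(\mathbb E|Y|^p)^{1/p}\big).$$
* **Hoffmann-Jørgensen.** If $S$ is the supremum norm of a sum of independent centered processes, each bounded by $B$, then $(\mathbb ES^2)^{1/2}\le C(\mathbb ES+B)$ with $C$ universal (van der Vaart and Wellner, 1996, Appendix A.1).

### 5.1 Proof of Lemma 1

The function $\mathcal F[\mathcal K_\lambda]$ is bounded by $\|\mathcal K\|_1$ and vanishes outside a box $Q=\prod_i[-C/\lambda_i,C/\lambda_i]$. By (NA) and continuity, $|\mathcal F[\eta](t)|^{-1}\le C\prod_i(1+|t_i|)^{\beta_i}\le C\Lambda$ on $Q$. This gives (i).

Next, $\mathbb E\hat f=D_\lambda*\eta*f=\mathcal K_\lambda*f$. Expand $f(x-y)$ at $x$ to order $\lfloor\gamma\rfloor$. The nonconstant monomials integrate to zero against $\mathcal K_\lambda$. The remainder contributes at most $C\int|y|^\gamma|\mathcal K_\lambda(y)|\,dy\le Cb$, which gives (ii). ∎

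### 5.2 Proof of Theorem 2

*A tail bound.* Fix $\delta>0$ and let $\phi=\sigma\delta^{(1-\rho)/2}$. We claim that
$$\mathbb P(S_n(\delta)>t)\le C\phi^2/t^2\qquad(t>0),\tag{6}$$
with $C$ independent of $\delta$ and $t$.

Call this probability $\pi$, assume $\pi>0$, and put $m=\lceil1/\pi\rceil\le2/\pi$. Take $m$ independent samples of size $n$. Let $\xi_1,\dots,\xi_m$ be their centered empirical processes on $\mathcal G(\delta)$, so that each supremum norm $\|\xi_j\|$ is distributed as $S_n(\delta)$. For $J\subset\{1,\dots,m\}$, put $\xi_J=\sum_{j\in J}\xi_j$. Assumption (2) with $N=|J|n$ gives $\mathbb E\|\xi_J\|\le A\sqrt m\,\phi$.

For all $j$ and $J$ we have $\|\xi_j\|\le\|\xi_J\|+\|\xi_{J\triangle\{j\}}\|$. Averaging over $J$ gives $\max_j\|\xi_j\|\le2^{1-m}\sum_J\|\xi_J\|$. This maximum exceeds $t$ with probability $1-(1-\pi)^m\ge1/2$. Hence
$$t/2\le\mathbb E\max_j\|\xi_j\|\le2A\phi\sqrt{2/\pi},$$
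which proves (6).

*The excess risk.* The Bernstein condition gives $P\Delta_g^2\le\kappa_0(P\Delta_g^2)^{1/2}$. So $P\Delta_g^2\le\kappa_0^2$ and $\|\Delta_g\|_1\le\kappa_0/c_0$. Let $e=R(\hat g)-R(g^*)$. Since $\int\Delta_{\hat g}\hat f\le0$, Lemma 1(ii) gives a constant $C_0$ such that
$$e\le\int\Delta_{\hat g}(f-\hat f)\le S_n(\delta)+C_0b\qquad\text{whenever }e\le\delta .$$
Set $\delta_0=2C_0b+\sigma^{2/(1+\rho)}$ and $\delta_j=2^j\delta_0$. For $j\ge1$, the event $\delta_{j-1}<e\le\delta_j$ forces $S_n(\delta_j)>\delta_j/4$. By (6),
$$\mathbb Ee\le\delta_0+\sum_{j\ge1}\delta_j\,\mathbb P\big(S_n(\delta_j)>\delta_j/4\big)\le\delta_0+C\sigma^2\sum_{j\ge1}\delta_j^{-\rho}\le C\delta_0 .$$
For the stated bandwidth, both terms of $\delta_0$ have order $n^{-\gamma/(\gamma(1+\rho)+2\bar\beta)}$.

*The second assertion.* Only (6) needs a new proof. Here $1/v\le Cn$, so Lemma 1(i) and Plancherel's identity give $\|D_\lambda\|_2\le C\Lambda\sqrt n$. For $g\in\mathcal G(\delta)$ we have
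$$\|\Delta_g\|_2^2\le c_0^{-1}\min(\kappa_0\delta,\kappa_0^2)\le C\delta^{1-\rho}.$$
By Cauchy–Schwarz, $\|T\Delta_g\|_\infty/n\le C\phi$. The Hoffmann-Jørgensen inequality and (2) at $N=n$ give $\mathbb ES_n(\delta)^2\le C\phi^2$, and (6) follows. ∎

### 5.3 Proof of Lemma 3

At each $\mathbf a\in\mathcal M$, the gradient of $R$ vanishes and the Hessian is positive definite. By Taylor's formula, $R(\mathbf c)-R^*\asymp|\mathbf c-\mathbf a|^2$ near $\mathbf a$. The compact set $\mathcal M$ is therefore discrete, hence finite, and the two inequalities hold on an open neighborhood of it. On the rest of $\mathcal C$, which is compact, both $R-R^*$ and $\operatorname{dist}(\cdot,\mathcal M)^2$ are continuous and positive. ∎

### 5.4 Proof of Lemma 4

We have $W(\mathbf c)=\int_Kl(\mathbf c,x)(\hat f-f)(x)\,dx$. The loss is Lipschitz in $\mathbf c\in U$, uniformly in $x\in K$, so $W$ is Lipschitz on $U$. If the centers are distinct, almost every $x$ has a unique nearest center. By dominated convergence, $W$ is then differentiable at $\mathbf c$, with
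$$\frac{\partial W}{\partial c_{j,u}}(\mathbf c)=\int h\,(\hat f-f),\qquad h(x)=2(c_{j,u}-x_u)\mathbf 1_{K\cap V_j}(x).$$
Here $V_j$ is the Voronoi cell of $c_j$, an intersection of $k-1$ half-spaces. The norms $\|h\|_1$ and $\|h\|_2$ are bounded uniformly in $\mathbf c\in U$.

Put $Y=Th(Z_1)$ and $\bar Y=\int h\hat f$. By Lemma 1(ii), the partial derivative differs from $\bar Y-\mathbb EY$ by at most $Cb$. The density $f*\eta$ of $Z_1$ is at most $\|f\|_\infty$, which is finite because $f$ is continuous with compact support. Also $\mathcal F[Th](t)=\mathcal F[h](t)\,\mathcal F[D_\lambda](-t)$. With $1/p+1/q=1$, the Hausdorff–Young inequality and Lemma 1(i) give
$$(\mathbb E|Y|^p)^{1/p}\le C\|Th\|_p\le C\Lambda\|\mathbf 1_Q\mathcal F[h]\|_q .$$
The same bound with exponent 2 gives $(\mathbb EY^2)^{1/2}\le C\Lambda$. By Rosenthal's inequality,
$$(\mathbb E|\bar Y-\mathbb EY|^p)^{1/p}\le C\sigma\big(1+n^{1/p-1/2}\|\mathbf 1_Q\mathcal F[h]\|_q\big).$$
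It remains to check that $\|\mathbf 1_Q\mathcal F[h]\|_q\le Cn^{1/2-1/p}$.

In case (a), fix a smooth compactly supported function $\chi$ equal to 1 on $K$. Then $h$ is the product of $\psi(x)=2(c_{j,u}-x_u)\chi(x)$ and a fixed number of indicators of half-spaces. Applying the Riesz inequality once for each half-space gives $\|\mathcal F[h]\|_q\le C\|\mathcal F[\psi]\|_q\le C$.

In case (b), the volume of $Q$ is at most $Cn$. Hölder's inequality and Plancherel's identity give $\|\mathbf 1_Q\mathcal F[h]\|_q\le C|Q|^{1/2-1/p}\|h\|_2\le Cn^{1/2-1/p}$. ∎

### 5.5 Proof of Theorem 5

Let $p=kd+2$ and $s=\sigma+b$. Choose a ball $U$ containing every point within distance $\operatorname{diam}\mathcal C$ of $\mathcal C$.

*Morrey's inequality.* For any closed ball $B\subset U$ of radius $r>0$ and any $\mathbf a,\mathbf c\in B$,
$$|W(\mathbf c)-W(\mathbf a)|^p\le Cr^2\int_B|\nabla W|^p.\tag{7}$$
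We recall the proof. Let $\operatorname{av}_B$ denote the average over $B$. For $0<t\le1$, the ball $B_t=(1-t)\mathbf c+tB$ lies in $B$ and has volume $t^{kd}|B|$. Integrate $\nabla W$ along the segments from $\mathbf c$ to the points of $B$, and use Jensen's inequality:
$$|W(\mathbf c)-\operatorname{av}_BW|\le2r\int_0^1\operatorname{av}_{B_t}|\nabla W|\,dt\le2r\big(\operatorname{av}_B|\nabla W|^p\big)^{1/p}\int_0^1t^{-kd/p}\,dt .$$
The last integral is finite. Adding the same bound at $\mathbf a$ gives (7), since $p-kd=2$.

*A weighted integral.* Define
$$I=\sum_{\mathbf a\in\mathcal M}\int_U\frac{|\nabla W(\mathbf c)|^p}{(s+|\mathbf c-\mathbf a|)^{p-1}}\,d\mathbf c .$$
Almost every codebook has distinct centers, and $\mathcal M$ is finite. By Fubini's theorem and Lemma 4,
$$\mathbb EI\le Cs^p\int_{\mathbb R^{kd}}\frac{dy}{(s+|y|)^{kd+1}}\le Cs^{p-1}.\tag{8}$$

*The minimizer.* Let $\mathbf a$ be a point of $\mathcal M$ nearest to $\hat{\mathbf c}$, and let $r=|\hat{\mathbf c}-\mathbf a|$. Since $R_n(\hat{\mathbf c})\le R_n(\mathbf a)$, Lemma 3 gives
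$$\kappa r^2\le R(\hat{\mathbf c})-R(\mathbf a)\le W(\mathbf a)-W(\hat{\mathbf c}).$$
If $r>s$, apply (7) on the ball $B$ with center $\mathbf a$ and radius $r$. On this ball $s+|\mathbf c-\mathbf a|\le2r$, so
$$(\kappa r^2)^p\le Cr^2(2r)^{p-1}I,\qquad\text{that is,}\qquad r^{p-1}\le CI .$$
In all cases, therefore, $r^{p-1}\le s^{p-1}+CI$, and (8) yields $\mathbb Er^{p-1}\le Cs^{p-1}$. As $p-1\ge2$, Lemma 3 and Jensen's inequality give
$$\mathbb ER(\hat{\mathbf c})-R^*\le\kappa^{-1}\mathbb Er^2\le Cs^2,$$
which proves (4). For $\lambda_i\asymp n^{-1/(\gamma+2\bar\beta)}$, both $\sigma^2$ and $b$ have order $n^{-\gamma/(\gamma+2\bar\beta)}$, and (5) follows. ∎

## References

A. Antos, L. Györfi and A. György. Individual convergence rates in empirical vector quantizer design. *IEEE Trans. Inform. Theory*, 51(11), 2005.

M. Chichignoud and S. Loustau. Adaptive noisy clustering. *IEEE Trans. Inform. Theory*, 60(11), 2014. arXiv:1306.2194.

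M. Chichignoud and S. Loustau. Bandwidth selection in kernel empirical risk minimization via the gradient. *Ann. Statist.*, 43(4):1617–1646, 2015.

L. Grafakos. *Classical Fourier Analysis*, third edition. Springer, 2014.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. Levrard. Fast rates for empirical vector quantization. *Electron. J. Stat.*, 7, 2013. arXiv:1201.6052.

S. Loustau. Fast rates for noisy clustering. arXiv:1205.1417, 2012.

S. Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630, 2013.

S. Loustau and C. Marteau. Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21(1), 2015.

D. Pollard. A central limit theorem for $k$-means clustering. *Ann. Probab.*, 10(4), 1982.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303, 1970.

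A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.*, 63:431–479, 2011.
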